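# Branching limits of stochastic gradient descent in high-dimensional two-layer ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In high dimension, one-pass stochastic gradient descent (SGD) on a two-layer network is expected to follow the deterministic ODEs of Saad & Solla. The general convergence theorems need a Lipschitz vector field, which ReLU does not provide. We determine the ReLU limit for Gaussian inputs, noisy labels and any polynomial width. The ODEs can have a continuum of solutions, and we classify them all: there is exactly one for each tree of times at which coincident neurons split. If the initial gaps between neurons are well above $1/d$, SGD selects the solution that splits at once. At the scale $1/d$, it converges to a random solution whose tree is an explicit fragmentation process. Consequently, i.i.d. Gaussian initialization has a phase transition at standard deviation $1/d$. At that scale the learning curve stays random even when both the dimension and the width tend to infinity.

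## 1 Introduction

The statistical physics of on-line learning rests on self-averaging. When the input dimension $d$ is large, the overlaps between neurons concentrate, and SGD follows the ODEs of Saad & Solla [2]. Veiga et al. [1] proved this with an error that grows only logarithmically with the width $p$, linking these ODEs to the mean-field theory of wide networks [7, 8].

Their theorem assumes a Lipschitz vector field. They observe that for ReLU this fails whenever two neurons are parallel. They also note that the non-degeneracy condition which would restore it is unrealistic during specialization or for $p\gg d$.

We show that this failure reflects the actual behaviour of the algorithm. Two ReLU neurons receive identical updates until a sample turns one on and the other off. At angle $\theta$, this happens with probability $\theta/\pi$ per step. One such sample moves the neurons about $d^{-1/2}$ apart. Further disagreements then become frequent, and the angle reaches order one within $O(d)$ steps. A single sample can therefore change the macroscopic trajectory.

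Our **main contributions** are the following.

**C1** We classify all solutions of the ReLU equations by their splitting times. The solution depends Hölder-continuously on these times, uniformly in the width (Theorem 3.1).

**C2** We prove that SGD follows the immediately splitting solution when the initial gaps are much larger than $(\log p)/d$. For standard initialization the rate is $d^{-1/2}$ up to logarithms, at any polynomial width and with no assumption on the trajectory (Theorem 3.2).

**C3** We identify the limit for i.i.d. Gaussian weights of standard deviation $s\to0$ (Theorem 3.3). For centred weights, the limiting learning curve obeys this phase diagram:

| | Splitting: $ds\to\infty$ | Branching: $ds\to\varsigma\in(0,\infty)$ | Frozen: $ds\to0$ |
|---|---|---|---|
| fixed $p\ge2$ | deterministic | random | random |
| $p\to\infty$ | deterministic | **random** | deterministic, but a different curve |

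**Relation to previous work –** Self-averaging was proved under regularity assumptions in [3, 4] and extended to growing width in [1]. The limit theorem of [5] assumes locally Lipschitz limiting coefficients, and [6] assumes a twice differentiable activation. The ReLU equations themselves are in common use, for instance in [9, 10].

The closest work is by Zhao et al. [11]. They bound the time SGD needs to separate nearby neurons through the probability of sampling a gate disagreement. Our frozen phase rests on the same mechanism. Attraction of SGD to sets of identical neurons is studied in [12]. To our knowledge, the classification of solutions, the selection threshold and the branching limit are new.

Selection among solutions of a non-Lipschitz ODE by vanishing noise goes back to Bafico and Baldi [13]. The survival of randomness in such limits is known as spontaneous stochasticity [14]. Our splitting rule is a state-dependent version of the exchangeable fragmentations in [15]. The martingale decomposition in Appendix B is that of [1, 4].

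## 2 Setting

Let $\sigma(z)=\max(z,0)$ and $x\sim\mathcal N(0,I_d)$. The teacher has $k$ unit vectors $u_r$ and weights with $\sum_r|c_r|\le1$. The student has $p$ vectors $u_j$, equal to $w_j/\sqrt d$ in the notation of [1]. Put
$$f^*(x)=\sum_rc_r\sigma(u_r\cdot x),\qquad \hat f(x)=\frac1p\sum_j\sigma(u_j\cdot x),\qquad y=f^*(x)+\sqrt\Delta\,\zeta,$$
where $\Delta>0$ and $\zeta\sim\mathcal N(0,1)$ is independent of $x$.

The indices $j,l$ denote students, $r$ denotes a teacher, and $a,b,m$ denote either. Write $\lambda_a=u_a\cdot x$ and $r_a=|u_a|$. The *gates* are $g_j=\mathbf 1\{\lambda_j>0\}$, with the convention $g_r=0$. Setting $c_j=-1/p$, define
$$F=f^*-\hat f=\sum_mc_m\sigma(\lambda_m),\qquad G=F^2+\Delta,\qquad \mathcal R=\tfrac12\mathbb EF^2 .$$

**One-pass gradient descent –** With a fresh sample at each step and residual $\mathcal E=y-\hat f(x)$, SGD on the square loss reads
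$$u_j^{\nu+1}=u_j^\nu+\frac\eta d\,\mathcal E^\nu g_j^\nu x^\nu .\tag{1}$$
Here $\eta=\gamma/p$, where $\gamma$ is the learning rate of [1]. We fix any $\eta>0$ and allow $p,k\le d^\kappa$ for any fixed $\kappa$. This covers the whole plateau line of [1]. We assume $u_j^0\ne0$.

In the time $t=\nu/d$, the Saad–Solla equations for the Gram matrix $\Omega_{ab}=u_a\cdot u_b$ are
$$\Omega'=\psi(\Omega),\qquad \psi_{ab}=\underbrace{\eta\,\mathbb E[F(g_a\lambda_b+g_b\lambda_a)]}_{\text{learning}}+\underbrace{\eta^2\,\mathbb E[Gg_ag_b]}_{\text{variance}},\qquad\lambda\sim\mathcal N(0,\Omega).\tag{2}$$
We freely represent a Gram matrix by vectors. The angle between $u_j$ and $u_l$ is $\theta_{jl}$, and $\|\cdot\|$ is the largest absolute entry.

**Solutions and schedules –** Fix a horizon $T$. We call $\Omega_0$ a *regular start* if $1/K_0\le r_j\le K_0$ for all $j$, and a *zero start* if all $r_j=0$. A *solution* is a continuous path of Gram matrices on $[0,T]$ that starts at $\Omega_0$ and, for $t>0$, has all $r_j>0$ and satisfies (2).

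A *schedule* is a symmetric array $\tau_{jl}\in[0,T]$ such that "$\tau_{jl}\ge t$" is an equivalence relation for every $t\in(0,T]$. Its classes are called *blocks*. A schedule is *admissible* if $\tau_{jl}=0$ whenever $u_j(0)\ne u_l(0)$.

Unless stated otherwise, positive constants $c,C,\alpha$ and those implicit in $\lesssim$ depend only on $\eta,\Delta,T,K_0$. In particular, they do not depend on $p$.

## 3 Main results

**Theorem 3.1 (All solutions).** *Let $\Omega_0$ be a regular or zero start. For every admissible schedule $\tau$ there is exactly one solution $\Omega_\tau$ such that, for $0<t\le T$,*
$$u_j(t)=u_l(t)\iff t\le\tau_{jl}.$$
*Every solution is of this form, and*
$$\sup_{t\le T}\|\Omega_\tau(t)-\Omega_{\tilde\tau}(t)\|\le C\|\tau-\tilde\tau\|^\alpha .$$

Thus (2) has a unique solution exactly when the initial neurons are pairwise distinct. Let $\Omega_{\rm split}$ denote the solution with $\tau_{jl}=0$ for all $j\ne l$.

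**Theorem 3.2 (Selection).** *Let $\Omega_0$ be a regular or zero start, and let $d$ be large.*

*(a) Put $\omega=d\min_{j\ne l}\operatorname{dist}(u_j^0,\mathbb R_+u_l^0)$. If $d^{-1/25}\le\varepsilon\le c$ and $\|\Omega^0-\Omega_0\|\le\varepsilon$, then with probability at least $1-1/d-p^2e^{-c\varepsilon\omega}$,*
$$\max_{\nu\le Td}\|\Omega^\nu-\Omega_{\rm split}(\nu/d)\|\le C\varepsilon^\alpha .$$

*(b) If $\Omega_0=\Omega^0$ is regular and $\sin\theta_{jl}^0\ge1/K_0$ for all $j\ne l$, the same maximum is at most $Cd^{-1/2}\log^3d$ with probability at least $1-1/d$.*

Part (b) covers standard Gaussian initialization, including $p\gg d$.

To describe smaller gaps, take
$$u_j^0=\bar u+sv_j,\qquad v_j\overset{\rm iid}\sim\mathcal N(0,I_d/d),\qquad s\to0,\qquad ds\to\varsigma\in[0,\infty].\tag{3}$$
The entries of $w_j^0$ then have standard deviation $s$. We keep $k$, the $c_r$, and the Gram matrix of $\bar u$ and the teacher fixed. Let $\Omega_0$ be the start with all $u_j=\bar u$. The case $\bar u=0$ is small initialization. The case $\bar u\ne0$ models widening a network by copying a neuron [16].

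**The branching solution –** For $\varsigma<\infty$, build a random schedule as follows.

1. If $\bar u\ne0$, start with a single block. If $\bar u=0$, give the neurons independent Geometric$(1/2)$ labels and group equal labels.
2. Follow the solution of Theorem 3.1 for the splits made so far. Let $r_B(t)$ be the common norm in block $B$.
3. A block $B$ of size $n$ splits into a given unordered pair of nonempty parts, of sizes $i$ and $n-i$, at rate
$$\frac{2\varsigma}{\sqrt{2\pi}\,r_B(t)}\int_{\mathbb R}\Phi(z)^i\,(1-\Phi(z))^{n-i}\,dz,\tag{4}$$
where $\Phi$ is the standard normal distribution function.

Call the resulting path $\Omega_{p,\varsigma}$ and its risk curve $\mathcal R_{p,\varsigma}$. For $\varsigma=\infty$, set $\Omega_{p,\infty}=\Omega_{\rm split}$.

**Theorem 3.3 (Branching limit).** *Assume (3). Convergence below is in law, for the uniform norm on $[0,T]$.*

*(a) For fixed $p$, the path $\Omega^{\lfloor td\rfloor}$ converges to $\Omega_{p,\varsigma}$.*

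*(b) As $p\to\infty$, $\mathcal R_{p,\varsigma}$ converges to a limit $\mathcal R_{\infty,\varsigma}$. The risk curve of SGD converges to $\mathcal R_{\infty,\varsigma}$ whenever $d,p\to\infty$ with $p\le d^\kappa$.*

*(c) Let $\bar u=0$. For $2\le p<\infty$, the curve $\mathcal R_{p,\varsigma}$ is deterministic if and only if $\varsigma=\infty$. The curve $\mathcal R_{\infty,\varsigma}$ is deterministic if and only if $\varsigma\in\{0,\infty\}$. Moreover, $\mathcal R_{\infty,0}(t)>\mathcal R_{\infty,\infty}(t)$ for all small $t>0$.*

The proofs rest on one structural fact: the entry $\psi_{jl}$ is Lipschitz except through its own angle $\theta_{jl}$. An error $D$ in the Gram matrix could in principle change this angle by $\sqrt D$. We show that, once the splitting time is fixed, the dynamics reduces this to $D\log(1/D)$. That modulus satisfies Osgood's uniqueness criterion, with constants independent of the width.

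**Splitting phase –** When $ds\to\infty$, a typical pair disagrees within $o(d)$ steps. The variance term then opens its angle at a speed bounded below. The limit does not remember $s$.

**Branching line –** When $ds\to\varsigma\in(0,\infty)$, a block splits when a sample falls within $O(1/d)$ of its kink. That one sample divides a large block into fractions $\Phi(z)$ and $1-\Phi(z)$. All neurons see the same sample, so a large width does not average this event away.

**Frozen phase –** When $ds\to0$ and $\bar u=0$, neurons are grouped by the first sample that activates them. The groups do not split on the time scale $d$. A wide network behaves as a sequence of neurons with output weights $1/2,1/4,1/8,\dots$

## 4 Discussion and special cases

### 4.1 A duplicated neuron

Take $p=2$, $\bar u\ne0$ and $0<\varsigma<\infty$. The network follows the one-neuron equations, with norm $r(t)$, until a random time $\tau$. By (4), for $t<T$,
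$$\mathbb P(\tau>t)=\exp\Big(-\frac{\sqrt2\,\varsigma}{\pi}\int_0^t\frac{dt'}{r(t')}\Big).$$
With a Lipschitz vector field, the two copies would stay identical in the limit for every $s\to0$.

### 4.2 Leaving the origin

Let $\theta_*\approx0.66$ be the root in $(0,\pi)$ of $\cos\theta=1-\theta/\pi$. Among the $p^2$ ordered pairs, let $Y_0$ be the fraction with $\tau_{jl}=0$, and $Y(t)$ the fraction with $0<\tau_{jl}\le t$.

**Proposition 4.1.** *Fix the teacher and take the zero start. As $t\to0$, uniformly in $p$ and in the schedule, every pair with $\tau_{jl}=0$ has $\theta_{jl}(t)=\theta_*+O(\sqrt t)$, and*
$$\mathcal R(t)=\mathcal R_0(t)-t\,\big(a_*Y_0+\Xi(t)\big)+O(t^{3/2}),\qquad cY(t/2)\le\Xi(t)\le CY(t).\tag{5}$$
*The function $\mathcal R_0$ and the constant $a_*>0$ depend on neither $p$ nor the schedule.*

Distinct neurons therefore leave the origin at a universal angle, and splitting lowers the early risk.

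### 4.3 Scope

The results concern $O(d)$ samples, a fixed second layer, $\Delta>0$ and constant $\gamma/p$. The last condition keeps the variance term in the limit. By Lemma A.2, the learning term alone is Lipschitz when the norms are bounded above and below. We make no claim about $t\to\infty$.

## 5 Conclusion

For ReLU networks, the Saad–Solla equations and their initial condition do not always determine the learning curve. The missing information is exactly a tree of splitting times. Under (3), SGD makes that tree trivial above the scale $1/d$ and draws it from an explicit fragmentation law at that scale. In the second case, neither high dimension nor infinite width restores self-averaging.

# Appendix

## A Stability of the ODEs

### A.1 Regularity of the vector field

Write $\hat u_a=u_a/r_a$ and $\xi_a=\lambda_a/r_a$. For a student pair $j\ne l$ with angle $\theta$, put
$$\vartheta=|\hat u_j-\hat u_l|=2\sin\tfrac\theta2,\qquad \rho=\Big|\log\frac{r_j}{r_l}\Big|,\qquad A=\max_m|u_m\cdot(\hat u_j-\hat u_l)|,\qquad\chi=\frac A{\vartheta^2}.$$
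Also put
$$N_j=\mathbb E[Gg_j],\qquad e=\mathbb E[G\mid g_j\ne g_l]\ge\Delta,\qquad W=\mathbb E[G|g_j-g_l|]=\theta e/\pi .$$
Then $\mathbb E[Gg_jg_l]=(N_j+N_l-W)/2$.

Since $\psi_{jj}=\mathbb E[g_j((\lambda_j+\eta F)^2-\lambda_j^2+\eta^2\Delta)]$, we have
$$\psi_{jj}\ge\tfrac12(\eta^2\Delta-r_j^2),\qquad \|\psi\|\lesssim1+\max_jr_j^2 .\tag{A.1}$$
Set $L(t)=1$ for a regular start and $L(t)=\sqrt t$ for a zero start. By (A.1), for a large constant $K$, every solution is $K$-Lipschitz and lies at time $t>0$ in
$$\mathcal K_L=\{\Omega:\ L/K\le r_j\le KL,\ \ |\Omega_{jr}|\le KL^2\},\qquad L=L(t).$$
On this set,
$$|u_m\cdot\hat u_j|\lesssim L,\qquad L\vartheta^2\lesssim A\lesssim\min(L,\vartheta).\tag{A.2}$$
The lower bound on $A$ comes from $m=j$.

Decompose $x=x_\parallel+x_\perp$ along the plane of $u_j,u_l$. The event $g_j\ne g_l$ depends only on the direction of $x_\parallel$. Conditionally on it, all fields have bounded moments, and $|\xi_j-\xi_l|\le\vartheta|x_\parallel|$. Let $e^\circ=\mathbb EG(x_\perp)$.

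**Lemma A.1.** *On $\mathcal K_L$, $|N_j-\mathbb EG/2|\lesssim L$. If $0<\theta\le2\pi/3$, then also*
$$|e-e^\circ|\lesssim A/\vartheta,\qquad |N_j-N_l|\lesssim A,\qquad |e^\circ-\mathbb EG|\lesssim L+A/\vartheta .$$

*Proof.* Let $n_\pm$ be the unit vectors along $\hat u_j\pm\hat u_l$. Then $|u_m\cdot n_-|\le A/\vartheta$ and $|u_m\cdot n_+|\lesssim L$. Since
$$|F(x)-F(x_\perp)|\le2\max_m|u_m\cdot x_\parallel|,$$
the last bound follows.

On $\{g_j\ne g_l\}$ we have $|x\cdot n_+|\le\vartheta|x_\parallel|/2$. By (A.2), this gives $|u_m\cdot x_\parallel|\lesssim(A/\vartheta)|x_\parallel|$, which bounds $e-e^\circ$. It also bounds
$$N_j-N_l=\mathbb E[(G(x)-G(x_\perp))(g_j-g_l)].$$
The bound on $N_j-\mathbb EG/2$ follows in the same way, by removing only the component of $x$ along $\hat u_j$. ∎

For two matrices $\Omega,\tilde\Omega$ with the same teacher block, $\delta$ denotes the difference of a quantity between them.

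**Lemma A.2.** *Let $\Omega,\tilde\Omega\in\mathcal K_L$ and $X=\|\delta\Omega\|/L$. Then*
$$|\delta\,\mathbb E[Fg_j\lambda_m]|+|\delta N_j|\lesssim X,\qquad |\delta W|\lesssim X+|\delta\theta|.\tag{A.3}$$
*If both angles lie in $(0,2\pi/3]$, then*
$$|\delta e|\lesssim\frac X{\max(\vartheta,\tilde\vartheta)}+(\chi+\tilde\chi)|\delta\vartheta|.\tag{A.4}$$

*Proof.* Interpolate the norms and the correlation matrix $\Sigma$ of $\xi$ linearly in $z\in[0,1]$. The definition of $\mathcal K_L$ gives $|\delta r_j|\lesssim X$ and $r_a|\delta\Sigma_{ab}|\lesssim X$ for all $a,b$. By mixing $\Sigma$ with a small multiple of the identity and passing to the limit, we may assume it is nonsingular.

The diagonal of $\Sigma$ is constant, so Gaussian interpolation (Price's formula) gives
$$\frac d{dz}\mathbb EH=\sum_j\delta r_j\,\mathbb E\,\partial_{r_j}H+\sum_{a<b}\delta\Sigma_{ab}\,\mathbb E\,\partial_{\xi_a}\partial_{\xi_b}H,$$
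with derivatives in the sense of distributions. Apply this to $H=Fg_j\lambda_m$, $Gg_j$ and $Gg_jg_l$.

No variable is differentiated twice. A derivative on $F$ supplies a factor $c_ar_a$, where $\sum|c_a|\le2$. A derivative on $\lambda_m$ supplies $r_m$. A derivative on one gate conditions a standard Gaussian to vanish, at bounded cost. These terms therefore total $O(X)$.

The only other term has one derivative on each of $g_j$ and $g_l$. It equals
$$\frac{\delta\Sigma_{jl}\,e^\circ}{2\pi\sin\theta}=-\frac{e^\circ}{2\pi}\frac{d\theta}{dz}.$$
Hence $dW/dz=(e^\circ/\pi)\,d\theta/dz+O(X)$. As $\theta$ is monotone in $z$, (A.3) follows. Moreover,
$$\frac{de}{dz}=\frac{e^\circ-e}\theta\frac{d\theta}{dz}+O(X/\theta).$$
Now $\vartheta(z)^2$ is linear in $z$, and $A(z)\lesssim(1-z)A+z\tilde A$. Thus $\chi(z)\lesssim\chi+\tilde\chi$ and $\int_0^1dz/\vartheta(z)=2/(\vartheta+\tilde\vartheta)$. Lemma A.1 gives (A.4). ∎

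We will also use the elementary bounds
$$|\delta\theta|\lesssim|\delta\cos\theta|^{1/2},\qquad |\delta\theta|\lesssim\frac{|\delta\cos\theta|}{\sin\theta+\sin\tilde\theta}.\tag{A.5}$$

### A.2 Dynamics of one pair

Consider a Lipschitz path in $\mathcal K_{L(t)}$ with $\|\Omega'-\psi(\Omega)\|\le\varepsilon^3$ almost everywhere, where $\varepsilon\ge0$ is small. Differentiating $\vartheta^2/2=1-\Omega_{jl}/(r_jr_l)$ gives
$$(\vartheta^2/2)'=\beta\theta-\Gamma\vartheta^2/2+Z+O(\varepsilon^3/L^2),\tag{A.6}$$
where
$$\beta=\frac{\eta^2e}{2\pi r_jr_l},\qquad\Gamma=\frac{\psi_{jj}}{2r_j^2}+\frac{\psi_{ll}}{2r_l^2},\qquad Z=\Gamma-\frac{\psi_{jl}+\eta^2W/2}{r_jr_l}.$$
Expanding the last expression,
$$Z=\eta\,\mathbb E\Big[F\Big(\frac{g_j}{r_j}-\frac{g_l}{r_l}\Big)(\xi_j-\xi_l)\Big]+\frac{\eta^2}2\Big(\frac1{r_j}-\frac1{r_l}\Big)\Big(\frac{N_j}{r_j}-\frac{N_l}{r_l}\Big).\tag{A.7}$$
All three coefficients are $O(L^{-2})$. For $0<\theta\le2\pi/3$ we claim that
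$$L^2\beta\ge c,\qquad L^2(\pi\beta-\Gamma)\le C\chi,\qquad L^2Z\ge c\rho^2-C\min(1,\chi)\vartheta^2 .\tag{A.8}$$

The first bound follows from $e\ge\Delta$. For the second, Lemma A.1 and $L\lesssim\chi$ give $e\le\mathbb EG+C\chi$. Lemma A.1 and the AM–GM inequality also give $\Gamma\ge\eta^2\mathbb EG/(2r_jr_l)-C/L$. For the third, (A.7) and $N_j\ge\Delta/2$ give
$$L^2Z\ge c\rho^2-C(L\vartheta^2+L\rho\vartheta+\rho A)\ge c'\rho^2-C'(L\vartheta^2+A^2),$$
and (A.2) applies.

Define the clock $\ell(t)=t$ for a regular start and $\ell(t)=\log t$ for a zero start. A dot denotes $d/d\ell=L^2\,d/dt$.

**Lemma A.3 (Repulsion).** *Along such a path on $[t_1,T]$, with $\ell_1=\ell(t_1)$,*
$$1+\cos\theta(t)\ge\min\{c,\ 1+\cos\theta(t_1)+c(\ell(t)-\ell_1)\}.$$
*If $\vartheta(t_1)>0$ and $\vartheta(t_1)\ge\varepsilon^2$, then also*
$$\vartheta(t)\ge\min\{c,\ \vartheta(t_1)+c(\ell(t)-\ell_1)\},\qquad\int_{\ell_1}^{\ell(T)}\chi\,d\ell\le C .$$

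*Proof.* The learning part of $(\cos\theta)'$ is $\eta\,\mathbb E[Fg_j(\xi_l-\xi_j\cos\theta)]/r_j$ plus its symmetric counterpart. It is therefore $O(\sin\theta/L)$. When $\cos\theta\le-1/2$, the variance part is at least $c/L^2$. This proves the first claim.

While $\vartheta\ge\varepsilon^2$, (A.6) and (A.8) give
$$\dot\vartheta\ge c+c\rho^2/\vartheta-C\vartheta .\tag{A.9}$$
For $\theta>2\pi/3$ this holds after enlarging $C$. The lower bound on $\vartheta$ follows.

Directly from (2), $|\psi_{mj}-\psi_{ml}|\lesssim\vartheta+\rho$ for every $m$. Taking $m=j$ and $m=l$ gives $|\psi_{jj}-\psi_{ll}|\lesssim\vartheta+\rho$. Differentiating $\log(r_j/r_l)$ and $\Omega_{mj}/r_j-\Omega_{ml}/r_l$, we obtain
$$|\dot\rho|\lesssim\vartheta+\rho,\qquad|\dot A|\lesssim L(\vartheta+\rho)+A .$$
By (A.9), the ratio $q=\rho/\vartheta$ satisfies $\dot q\le C-cq^3$. Hence $q\lesssim1+(\ell-\ell_1)^{-1/2}$. Similarly,
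$$\frac d{d\ell}\frac A\vartheta\le CL(1+q)+C\frac A\vartheta-c\chi\le C'L(1+q)-\frac c2\chi,$$
where we used $A/\vartheta=\sqrt{\chi A}$ and $A\lesssim L$. Both $A/\vartheta$ and $\int L(1+q)\,d\ell$ are bounded, so integration gives the last claim. ∎

### A.3 Approximate solutions

An *$\varepsilon$-solution with schedule $\tau$* is a $K$-Lipschitz path of Gram matrices, with the teacher block of $\Omega_0$, such that $\|\Omega(0)-\Omega_0\|\le\varepsilon$ and:

- **(S1)** For almost every $t\ge\varepsilon$, $\Omega(t)\in\mathcal K_{L(t)}$ and $\|\Omega'-\psi(\Omega)\|\le\varepsilon^3$.
- **(S2)** $\vartheta_{jl}(t)\le\varepsilon$ for $\varepsilon\le t\le\tau_{jl}-\varepsilon$, and $\vartheta_{jl}(t)\ge\varepsilon^2$ for $t\ge\tau_{jl}+\varepsilon$.

Lemma A.3 implies the following *enlargement rule*. If $4\varepsilon\le\varepsilon'\le c$ and $\|\tau-\tilde\tau\|\le\varepsilon'/4$, an $\varepsilon$-solution with schedule $\tau$ is an $\varepsilon'$-solution with schedule $\tilde\tau$.

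**Proposition A.4.** *Two $\varepsilon$-solutions with the same $\Omega_0$ and the same schedule satisfy $\sup_t\|\delta\Omega(t)\|\le C\varepsilon^\alpha$.*

*Proof.* We may assume $\varepsilon$ is small. For a small constant $\alpha_0\le1/8$, put
$$D(t)=\varepsilon^{\alpha_0}+\sup_{\varepsilon\le t'\le t}\frac{\|\delta\Omega(t')\|}{L(t')}.$$
Since $\|\delta\Omega(t)\|\lesssim\varepsilon+t$, we have $D(\varepsilon^{1/4})\lesssim\varepsilon^{\alpha_0}$.

Fix $t\ge\varepsilon^{1/4}$ at which $D=D(t)$ is below a small constant. Fix a pair and write $M=\max(\vartheta,\tilde\vartheta)$. We claim that
$$|\delta\vartheta(t)|\lesssim D\log(1/D).\tag{A.10}$$
In Steps 1–3, all times $t'$ lie in $[\sqrt\varepsilon,t]$.

*Step 1: direct bounds.* In each of the following cases, $|\delta\vartheta(t')|\lesssim D$.

- $M(t')\le D$. This case is immediate.
- $t'\le\tau_{jl}+\varepsilon$. Applying (S2) at $t'-2\varepsilon$ gives $M(t')^2\lesssim\varepsilon^2+\varepsilon/L^2\lesssim\sqrt\varepsilon$.
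- $M(t')\ge\sqrt3$. Here $L(t')\gtrsim1$. Indeed, for a zero start, $\psi_{jl}\ge-CL$ gives $\Omega_{jl}(t')\ge-C(\varepsilon+t'^{3/2})$, so a cosine at most $-1/2$ forces $t'\gtrsim1$. Hence $|\delta\vartheta|\lesssim|\delta\cos\theta|\lesssim D$.

*Step 2: a differential inequality.* By (A.3), $|\delta(r_j^2)|\lesssim\varepsilon+t'D$, so $|\delta\log r_j|\lesssim D$. The combination $\psi_{jl}+\eta^2W/2$ contains only learning terms and $N_j,N_l$. Therefore
$$L^2(|\delta\Gamma|+|\delta Z|)\lesssim D,\qquad L^2|\delta\beta|\lesssim D+|\delta e| .$$

Suppose $t'\ge\tau_{jl}+\varepsilon$ and $M\le\sqrt3$. By symmetry, assume $\vartheta\le\tilde\vartheta$. Equation (A.6) reads $\vartheta'=h(\vartheta)+O(\varepsilon/L^2)$, where
$$h(z)=\beta\Big(\frac{2\arcsin(z/2)}z-\frac{\pi z}2\Big)+(\pi\beta-\Gamma)\frac z2+\frac Zz .$$
The derivative of $2\arcsin(z/2)/z$ is less than $1$ on $(0,\sqrt3]$. By (A.8), $L^2h'(z)\le C\chi-c$ on $[\vartheta,\tilde\vartheta]$. Split
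$$\tilde h(\tilde\vartheta)-h(\vartheta)=[\tilde h(\tilde\vartheta)-h(\tilde\vartheta)]+[h(\tilde\vartheta)-h(\vartheta)]$$
and use (A.4) in the first bracket. This gives, almost everywhere,
$$\frac d{d\ell}|\delta\vartheta|\le\big(C(\chi+\tilde\chi)-c\big)|\delta\vartheta|+\frac{CD}M .\tag{A.11}$$

*Step 3: integration.* Suppose no case of Step 1 applies at $t$. Put $t_1=\max(\tau_{jl}+\varepsilon,\sqrt\varepsilon)$. Let $t_2$ be the last time in $[t_1,t]$ with $M\notin(D,\sqrt3)$, or $t_1$ if there is none. Write $\ell_2=\ell(t_2)$.

Then $M(t_2)\ge D$. On $[t_2,t]$, Lemma A.3 gives $M\ge\min\{c,D+c(\ell-\ell_2)\}$ and $\int(\chi+\tilde\chi)\,d\ell\le C$. Integrating (A.11),
$$|\delta\vartheta(t)|\lesssim e^{-c(\ell(t)-\ell_2)}|\delta\vartheta(t_2)|+D\log(1/D).$$
The first term is $O(D)$ by Step 1, unless $t_2=\sqrt\varepsilon$. In that case, a regular start has $|\delta\vartheta(t_2)|\lesssim\|\delta\Omega(t_2)\|^{1/2}\lesssim\varepsilon^{1/4}$. For a zero start, the exponential is at most $\varepsilon^{c/4}$. Taking $\alpha_0\le c/4$ proves (A.10).

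*Step 4: closing the estimate.* If $M(t)\le\sqrt3$, then $|\delta\theta|\lesssim|\delta\vartheta|$. Otherwise $L\gtrsim1$, and (A.5) with the first claim of Lemma A.3 gives $|\delta\theta|\lesssim D/\sqrt t$. By (A.3), in both cases
$$\|\delta\Omega'(t)\|\lesssim L(t)\,t^{-1/2}D\log(1/D).$$
Since $L$ is nondecreasing,
$$D(t)\le C\varepsilon^{\alpha_0}+C\int_{\varepsilon^{1/4}}^tD(t')\log\frac1{D(t')}\,\frac{dt'}{\sqrt{t'}} .$$
Comparison with the corresponding ODE gives $D(t)\le(C\varepsilon^{\alpha_0})^{\exp(-2C\sqrt T)}$. In particular, $D$ stays small up to time $T$. ∎

### A.4 Proof of Theorem 3.1

*Every solution has a schedule.* By Lemma A.3, a positive angle stays positive. The positive times at which $\vartheta_{jl}=0$ therefore form an interval $(0,\tau_{jl}]$, possibly empty. On this interval (A.6) gives $Z=0$, and (A.7) then gives $r_j=r_l$. So $u_j=u_l$ there, and $\tau$ is an admissible schedule.

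*Uniqueness and continuity.* By Lemma A.3, a solution with schedule $\tau$ is an $\varepsilon$-solution for every small $\varepsilon$. Apply Proposition A.4 and the enlargement rule.

*Existence.* Consider the Euler step
$$u_j\mapsto\big(u_j+h\eta\,\mathbb E[Fg_jx]\big)\oplus\eta\sqrt h\,g_j\mathcal E,\qquad u_r\mapsto u_r\oplus0,$$
whose second component lies in $L^2(x,\zeta)$. It produces a Gram matrix $\Omega+h\psi(\Omega)+O(h^2)$ and keeps equal neurons equal. By (A.1), continuity of $\psi$ and Arzelà–Ascoli, every state with positive norms has a solution that keeps equal neurons equal.

To split at a time $t_i$, add $\sqrt\epsilon\,n_B$ to each class $B$ of the relation $\tau_{jl}>t_i$. Here the $n_B$ are new orthonormal directions. Run the preceding solution from this state, starting at time $\epsilon$ when leaving a zero start. Lemma A.3 keeps different classes at $\vartheta\gtrsim t-t_i-\epsilon$. A subsequential limit as $\epsilon\to0$ therefore separates exactly these classes. Concatenate over $t_i=0$ and the finitely many later splitting times. ∎

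## B SGD as an approximate solution

Let $\hat\Omega$ interpolate $\Omega^\nu$ linearly between multiples of $\lceil\sqrt d\rceil$ steps. Let $\hat\tau_{jl}$ be the first time $\nu/d$ at which $g_j^\nu\ne g_l^\nu$ and $|\mathcal E^\nu|\ge d^{-1/4}$, capped at $T$. This is a schedule.

**Proposition B.1.** *Suppose $d^{-1/25}\le\varepsilon\le c$ and $\|\Omega^0-\Omega_0\|\le\varepsilon$. Outside an event of superpolynomially small probability, $\hat\Omega$ is an $\varepsilon$-solution with schedule $\hat\tau$, and $\max_\nu\|\Omega^\nu-\hat\Omega(\nu/d)\|\lesssim d^{-1/2}$.*

*Proof.* Run SGD to time $T+1$. All union bounds below have polynomially many terms. Conditional estimates are applied to the process stopped when an earlier bound on the iterates first fails.

*Drift.* By (1),
$$d(\Omega_{ab}^{\nu+1}-\Omega_{ab}^\nu)=\eta\mathcal E(g_a\lambda_b+g_b\lambda_a)+\eta^2\mathcal E^2g_ag_b+\eta^2\mathcal E^2g_ag_b\big(|x|^2/d-1\big).$$
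While the norms are bounded, the sum of the first two terms is conditionally subexponential with mean $\psi_{ab}(\Omega^\nu)$. The last term is $O(d^{-1/2}\log^3d)$ outside a negligible event. Bernstein's martingale inequality gives, for all $\nu_1<\nu_2$,
$$\Big\|\Omega^{\nu_2}-\Omega^{\nu_1}-\frac1d\sum_{\nu=\nu_1}^{\nu_2-1}\psi(\Omega^\nu)\Big\|\lesssim\frac{\sqrt{\nu_2-\nu_1}}d\log^3d .\tag{B.1}$$

With (A.1) and Gronwall's inequality, this shows that the norms remain bounded and that the path lies in $\mathcal K_{L(t)}$ for $t\ge\varepsilon$. It also gives the Lipschitz bound and the interpolation error. By (A.3) and (A.5), for $t\ge\varepsilon$,
$$\|\hat\Omega'-\psi(\hat\Omega)\|\lesssim d^{-1/4}(\log^3d+\varepsilon^{-1/2})=o(\varepsilon^3).$$
This proves (S1). The true and interpolated angles also differ by $o(\varepsilon^3)$.

*Updates in a short window cannot cancel.* Fix a pair and a step $\nu_0$, and consider the next $\lfloor d/16\rfloor$ inputs. We use the Gaussian singular value bounds [17]. With probability $1-e^{-cd}$, the matrix of these inputs has norm at most $2\sqrt d$. After projection off the span of $u_j^{\nu_0},u_l^{\nu_0}$, its smallest singular value is at least $\sqrt d/2$. Consequently,
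$$\Big|w+\sum_ib_ix^i\Big|^2\gtrsim|w|^2+d\sum_ib_i^2$$
simultaneously for all $w$ in that span and all coefficients $b_i$.

Apply this to $u_j^\nu$, and to $u_j^\nu-(r_j^\nu/r_l^\nu)u_l^\nu$, whose norm is $r_j^\nu\vartheta^\nu$. Do the same with $j,l$ exchanged. Throughout the window,
$$(r_j^\nu)^2\gtrsim\frac1d\sum_{\nu_0\le i<\nu}(\mathcal E^i)^2g_j^i,\tag{B.2}$$
$$(\vartheta^\nu)^2\gtrsim\operatorname{dist}(u_j^{\nu_0},\mathbb R_+u_l^{\nu_0})^2+\frac1d\sum_{\nu_0\le i<\nu}(\mathcal E^i)^2|g_j^i-g_l^i| .\tag{B.3}$$

*After the splitting time.* Call a disagreement *strong* if $|\mathcal E|\ge1$. Because the label noise is independent, a step gives a strong disagreement with conditional probability at least $c\vartheta$.

Start the window at the step defining $\hat\tau_{jl}$. After $N$ further strong disagreements, (B.3) gives
$$\vartheta\gtrsim\sqrt{(d^{-1/2}+N)/d}.$$
By Chernoff's bound, $N$ reaches $\log^2d$ within $d^{3/4}\log^5d$ steps. After that, it doubles within $C\sqrt{Nd}$ steps, except with probability $e^{-cN}$. Summing these waiting times, we have $N\gtrsim\varepsilon^2d$ and $\vartheta\gtrsim\varepsilon$ at time $\hat\tau_{jl}+\varepsilon$. Lemma A.3 now gives the second half of (S2).

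*Before the splitting time.* Suppose the interpolated $\vartheta$ exceeds $\varepsilon$ at some $t\in[\varepsilon,\hat\tau_{jl}-\varepsilon]$. By Lemma A.3, the true $\vartheta$ stays above $\varepsilon/2$. A strong disagreement then occurs within $\varepsilon d/2$ steps, except with probability $e^{-c\varepsilon^2d}$. This contradicts the definition of $\hat\tau_{jl}$. ∎

**Proof of Theorem 3.2.** (a) By (B.3), $\vartheta\gtrsim\omega/d$ during the first $\varepsilon d$ steps. With the stated probability, every pair $j\ne l$ therefore has $\hat\tau_{jl}\le\varepsilon$. By the enlargement rule, $\hat\Omega$ is a $4\varepsilon$-solution with the schedule of $\Omega_{\rm split}$. Apply Proposition A.4.

(b) By Lemma A.3, $\sin\theta_{jl}\ge c$ along $\Omega_{\rm split}$. Then (A.3) and (A.5) give
$$\|\psi(\Omega^\nu)-\psi(\Omega_{\rm split}(t))\|\lesssim\|\Omega^\nu-\Omega_{\rm split}(t)\| .$$
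Conclude by (B.1) and Gronwall's inequality. ∎

## C The branching limit

We prove parts (a) and (b) of Theorem 3.3. Constants may now also depend on $\varsigma$.

Proposition B.1 applies with $\varepsilon_d=\max(d^{-1/25},Cs)$. We follow the first $n$ neurons, with $n$ fixed as $d\to\infty$. For part (a), take $n=p$.

**Step 1: a sample of neurons represents the network.** Suppose $p\to\infty$, and let $\hat f_n$ be the average output of the first $n$ neurons. By exchangeability, on the event that all norms are bounded, $\|\hat f_n-\hat f\|_{L^2}^2$ has expectation $O(1/n)$ at each time.

On bounded sets, $\mathbb E\sigma(\lambda_a)\sigma(\lambda_b)$ is $1/2$-Hölder in $\Omega$, because the $2\times2$ matrix square root is. Markov's inequality on a time grid of mesh $n^{-1/2}$ therefore gives
$$\sup_t\|\hat f_n-\hat f\|_{L^2}\lesssim n^{-1/8}$$
with probability $1-O(n^{-1/4})-o(1)$.

The other neurons enter the equations of the first $n$ only through $F$. Hence the restriction of $\hat\Omega$ is a $Cn^{-1/24}$-solution of the width-$n$ equations. By Proposition A.4, it is uniformly within
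$$b_n=Cn^{-\alpha/24}$$
of the exact width-$n$ solution with schedule $\hat\tau$. That schedule is admissible, since all neurons coincide in $\Omega_0$. The risk of SGD is within $C\sqrt{b_n}$ of the risk of this solution.

For fixed $p=n$, the same conclusions hold with probability $1-o(1)$ and with $b_n$ replaced by $o(1)$.

If $\varsigma=\infty$, the initial gaps among the $n$ neurons are at least $cs$ with probability $1-o(1)$. Then (B.3) shows that their splitting times tend to zero in probability. In Steps 2–4 we assume $\varsigma<\infty$, so that $s=O(1/d)$.

**Step 2: early times.** Group the $n$ neurons by their complete gate histories. Within a block,
$$u_j^\nu-u_l^\nu=s(v_j-v_l)\tag{C.1}$$
exactly. With probability $1-o(1)$, the first disagreement of each pair has $|\mathcal E|\ge d^{-1/4}$. These blocks then agree with those of $\hat\tau$. By (C.1), a pair in one block disagrees with conditional probability $O(s/r_j)$ per step.

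Let $\bar u=0$, and let $\nu_j$ be the first step that activates neuron $j$. Until that step, $u_j=sv_j$. The $v_j$ are asymptotically orthonormal, so the activation times converge to independent Geometric$(1/2)$ labels. Neurons with different labels have $\hat\tau_{jl}\to0$.

With probability $1-o(1)$, we have $|\mathcal E^{\nu_j}|\ge1/\log d$, and every stretch of $\log^2d$ steps contains one with $g_j=1$ and $|\mathcal E|\ge1$. By (B.2),
$$r_j^\nu\gtrsim\frac1{\log d}\sqrt{\frac{\nu-\nu_j}d}\qquad(\nu_j<\nu\le\varepsilon_dd).$$
A pair with equal labels therefore splits before time $\varepsilon_d$ with probability $O(\sqrt{\varepsilon_d}\log d)+o(1)=o(1)$. At later times, $r_j\gtrsim\sqrt t$.

Fix a small $t_0>0$. For either choice of $\bar u$, we can thus couple SGD and the branching solution to have the same initial blocks and no further split before $t_0$. The coupling fails with probability $O_n(\sqrt{t_0})+o(1)$.

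**Step 3: the rates.** For $i\le n$, add $v=v_i/|v_i|$ to the teacher with output weight zero. Gaussian integration by parts gives
$$|\mathbb E[Fg_j\,v\cdot x]|\lesssim L^{-1}\max_m|u_m\cdot v|,$$
where $m$ ranges over the original student and teacher neurons. These overlaps are initially $o(1)$, and $1/L$ is integrable. By (S1) and Gronwall's inequality, they remain $o(1)$ up to time $T$, with probability $1-o(1)$.

For $j$ in a block $B$, write $u_j=w_B+sv_j$. At times $t\ge t_0$, given the past, the variables $w_B\cdot x/|w_B|$ and $Z_j=v_j\cdot x$ are jointly Gaussian with covariance $I+o(1)$. The active neurons of $B$ form a given nonempty proper subset $B'$ exactly when
$$\max_{B\setminus B'}Z_j\le-\frac{w_B\cdot x}s<\min_{B'}Z_j .$$
Condition on the $Z_j$ and use dominated convergence. This event has probability
$$\frac{s\,(1+o(1))}{\sqrt{2\pi}\,r_B}\int_{\mathbb R}\Phi(z)^{|B\setminus B'|}(1-\Phi(z))^{|B'|}\,dz .$$
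Adding the complementary pattern gives $1/d$ times the rate (4), up to $o(1/d)$.

Simultaneous splits are negligible. Two blocks separated for longer than $\varepsilon_d$ have $\sin\theta\gtrsim\varepsilon_d^2$. For both to split, a field in each must be at most $s\log d$ in absolute value, outside a negligible event. This has probability $O(s^2\log^2d/(t_0\varepsilon_d^2))=o(1/d)$. The at most $n$ windows of length $\varepsilon_d$ that follow a split contain another split with probability $o(1)$.

**Step 4: coupling.** Summing (4) over the splits of a block gives $\varsigma/(\sqrt{2\pi}\,r_B)$ times the expected range of $|B|$ independent standard Gaussians. This is $O(\sqrt{\log n}/L)$.

Splits are binary, and the expected initial number of blocks is $O(\log(2n))$. The expected number of blocks of $\Omega_{n,\varsigma}$ at time $T$ is therefore at most
$$C\log(2n)\,e^{C\sqrt{\log n}}=n^{o(1)}.$$

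From time $t_0$, couple each SGD step maximally with the splits of the branching solution in the corresponding interval of length $1/d$. Stop if they differ, or if a bound from Step 1 or Step 3 on the current iterate fails.

Until then, the two schedules agree up to $o(1)$. By Step 1 and Theorem 3.1, the Gram matrices differ by at most $b_n+o(1)$. The values of $1/r_B$ thus differ by at most $C\min(L^{-1},b_nL^{-3})+o(1)$, whose time integral is $O(\sqrt{b_n})+o(1)$.

Let $d\to\infty$ and then $t_0\to0$. For $p\to\infty$, the total failure probability is at most
$$n^{o(1)}\sqrt{b_n}+O(n^{-1/4}).\tag{C.2}$$
For fixed $p=n$ it tends to zero, which proves (a).

**Step 5: infinite width.** The bound (C.2) tends to zero with $n$. Let $\operatorname{dist}_P$ be the Prokhorov distance between laws on $C[0,T]$. For every $\varsigma\in[0,\infty]$ and every permitted sequence $p(d)\to\infty$, we have shown that
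$$\lim_{n\to\infty}\limsup_{d\to\infty}\operatorname{dist}_P\big(\mathcal R(\hat\Omega),\mathcal R_{n,\varsigma}\big)=0 .$$
The laws of $\mathcal R_{n,\varsigma}$ are therefore Cauchy. They converge, and the risk curve of SGD has the same limit. This proves (b). ∎

## D The risk at short times

**Proof of Proposition 4.1.** Constants may now depend on the teacher. Put
$$\mu=\mathbb Ef^*,\qquad a=\tfrac{\eta^2}2\big(\mathbb Ef^{*2}+\Delta\big),\qquad b=\tfrac\eta2\,\mathbb E[f^*x].$$
Let $\Pi$ be the projection on the teacher span. We have $|\Pi\hat u_j|\lesssim\sqrt t$, so rotating $\hat u_j$ by $O(\sqrt t)$ makes $\xi_j$ independent of $f^*$. Hence
$$\psi_{jr}=b\cdot u_r+O(\sqrt t),\qquad\psi_{jl}=a(1-\theta_{jl}/\pi)+O(\sqrt t).$$
Integrating gives $r_j^2=at+O(t^{3/2})$ and $\Pi u_j=tb+O(t^{3/2})$.

*The angle.* Suppose $\tau_{jl}=0$. Letting $t_1\to0$ in Lemma A.3 gives $\theta\ge c$. Also $\cos\theta\ge-C\sqrt t$. The preceding expansions give
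$$t\theta'=H(\theta)+O(\sqrt t),\qquad H(\theta)=\frac{\cos\theta-1+\theta/\pi}{\sin\theta}.$$
The function $H$ is strictly decreasing, because
$$H'(\theta)\sin^2\theta=-\int_0^\theta(1-\varphi/\pi)\sin\varphi\,d\varphi<0 .$$
Thus $t|\theta-\theta_*|'\le-c|\theta-\theta_*|+C\sqrt t$. Integrating from $0$ gives $\theta=\theta_*+O(\sqrt t)$.

*The norms.* To the next order,
$$\psi_{jj}=2\eta\,\mathbb E[f^*\sigma(\lambda_j)]+\eta^2\mathbb E[(f^{*2}+\Delta)g_j]-2\eta^2\mathbb E[f^*\hat fg_j]+O(t).$$
Let $z_j=\Pi\hat u_j=b\sqrt{t/a}+O(t)$. Then
$$\mathbb E[g_j\mid\Pi x]=\Phi\big(z_j\cdot x/\sqrt{1-|z_j|^2}\big).$$
So the first two terms of $\psi_{jj}$ equal $a+a_1\sqrt t+O(t)$, with $a_1$ independent of $j$, $p$ and $\tau$.

For the third term, use $\mathbb E[g_j\sigma(\xi_l)]=(1+\cos\theta_{jl})/(2\sqrt{2\pi})$. Integrating and taking the square root gives
$$r_j=\sqrt{at}+a_2t+\frac{\eta^2\mu}{2\sqrt{2\pi t}}\int_0^t\sqrt{t'}\;\frac1p\sum_l\big(1-\cos\theta_{jl}(t')\big)\,dt'+O(t^{3/2}),$$
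where $a_2$ is again independent of $j$, $p$ and $\tau$.

*The risk.* Writing $\sigma(z)=(z+|z|)/2$ gives
$$\mathbb E[f^*\sigma(\lambda_j)]=\tfrac12\mathbb E[f^*x]\cdot\Pi u_j+\frac{\mu r_j}{\sqrt{2\pi}}+O(t^{3/2}).$$
Also $\mathbb E\sigma(\xi_j)\sigma(\xi_l)=J(\theta_{jl})$, where $J(\theta)=(\sin\theta+(\pi-\theta)\cos\theta)/(2\pi)$ is strictly decreasing. Collecting the schedule-independent terms in $\mathcal R_0$, we get
$$\mathcal R(t)=\mathcal R_0(t)-\frac1{p^2}\sum_{j,l}\Big[\frac{\eta^2\mu^2}{4\pi\sqrt t}\int_0^t\sqrt{t'}\,(1-\cos\theta_{jl})\,dt'+\frac{at}2\big(J(0)-J(\theta_{jl}(t))\big)\Big]+O(t^{3/2}).$$

Each bracket lies in $[0,Ct]$ and vanishes if $\tau_{jl}\ge t$. If $\tau_{jl}=0$, it equals $a_*t+O(t^{3/2})$, where
$$a_*=\frac{\eta^2\mu^2(1-\cos\theta_*)}{6\pi}+\frac a2\big(J(0)-J(\theta_*)\big)>0 .$$
If $0<\tau_{jl}\le t/2$, Lemma A.3 gives $\theta_{jl}(t)\ge c$, so the bracket is at least $c't$. This proves (5). ∎

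**Proof of Theorem 3.3(c).** For $\varsigma=\infty$, all curves are deterministic by definition.

*Finite $p\ge2$ and $\varsigma<\infty$.* The variable $Y_0$ takes each of the values $0$ and $1-1/p$ with positive probability. Also $\mathbb P(Y(t)>0)\to0$ as $t\to0$. By (5), $\mathcal R_{p,\varsigma}(t)$ is non-degenerate for small $t$.

*Infinite width and $\varsigma=0$.* The block frequencies converge in $\ell^1$ to $(2^{-i})_{i\ge1}$. Two independent width-$p$ samples therefore have the same partition after deleting $o(p)$ neurons from each and relabelling. The deletion changes $\hat f$ by $o(1)$ in $L^2$. By Proposition A.4, the two risk curves differ by $o(1)$, so the limit is deterministic.

For every $\varsigma<\infty$, $Y_0\to1-\sum_i4^{-i}=2/3$ in probability. For $\varsigma=\infty$, $Y_0\to1$. By (5),
$$\mathcal R_{\infty,0}(t)-\mathcal R_{\infty,\infty}(t)=a_*t/3+O(t^{3/2}).$$

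*Infinite width and $0<\varsigma<\infty$.* The rates (4) arise by thresholding independent Gaussians, so they are consistent under restriction to a subset of a block. A given pair splits at rate $O(t^{-1/2})$. Hence $\mathbb EY(t)\le C\sqrt t$.

Four given neurons share an initial block with probability $1/15$. With probability at least $c\sqrt t$, their first split occurs before $t/2$ and separates $\{1,3\}$ from $\{2,4\}$. Hence $\mathbb EY(t/2)^2\ge c\sqrt t$ for large $p$.

Since $\mathbb EY^2\le c_0\mathbb EY+\mathbb P(Y>c_0)$, there is a constant $c_0>0$, independent of $t$ and $p$, such that
$$\mathbb P(Y(t/2)>c_0)\ge c\sqrt t/2 .$$
On the other hand, Markov's inequality gives $\mathbb P(Y(t)\le2C\sqrt t)\ge1/2$.

Fix a sufficiently small $t$. By (5) and $Y_0\to2/3$, the variable $\mathcal R_{p,\varsigma}(t)$ lies in each of two fixed, disjoint, closed half-lines with probability bounded below as $p\to\infty$. By the portmanteau theorem, so does $\mathcal R_{\infty,\varsigma}(t)$. It is therefore not deterministic. ∎
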